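# Tight Bounds on the Number of Basis Updates in Recursive Least Squares for Nearly Rank-Deficient Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-Greville solver of Staub and Steinmann processes an observation of $m$ variables in $O(mr)$ operations, because data of rank $r$ enlarge its basis only $r$ times. We study what remains of this property, in exact arithmetic, when the data are only close to rank $r$.

Suppose that the observations have norm at most 1 and lie within $\delta$ of an unknown $r$-dimensional subspace, and that each must be represented within $\varepsilon\in(\delta,1)$ on arrival. Let $\theta\in(0,1-\delta^2)$ solve
$$\varepsilon^2=\Big(\frac{1-\delta^2}{\theta}\Big)^{\theta}\Big(\frac{\delta^2}{1-\theta}\Big)^{1-\theta}.$$
For $m\ge2\lceil r/\theta\rceil$, we show that the least $k$ for which a deterministic method can manage with $k$ basis vectors and $k$ basis updates lies between $(r-1)/\theta-1$ and $r/\theta$. The lower bound holds even if every update may rebuild the whole basis. The upper bound follows from a known volume inequality and is achieved by a plain threshold test.

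For Gaussian observations with any nonsingular spectrum and uniformly random principal axes, we also find the least probability that such a method misses the accuracy $\varepsilon$, up to logarithmic factors and constants depending on $m$. This requires $m\ge2k+1$, and $\varepsilon$ at most the geometric mean of the $k+1$ leading standard deviations. For rank $r$ plus noise $\delta$, with $k=r+q-1$ and $\delta\le\varepsilon\le\delta^{q/(q+1)}$, the probability is $(\delta/\varepsilon)^{q(q+1)/2}$ up to these factors.

## 1. Introduction

This paper concerns the price that a recursive least-squares solver pays for deciding the rank of its data one observation at a time.

Observations $\Gamma_1,\Gamma_2,\ldots\in\mathbb R^m$ arrive with measurements $y_1,y_2,\ldots$ The first $n$ observations are the rows of a matrix $A_n$, and the measurements form a vector $Y_n$. After each arrival, one wants the minimum-norm least-squares solution $X_n=A_n^+Y_n$.

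Staub and Steinmann [1] refine Greville's recursion [2] by maintaining a factorization $A_n=B_nC_n$, in which the rows of $C_n$ form a basis of the observed subspace. Their algorithm, rank-Greville, computes the component of each new observation orthogonal to the basis, and enlarges the basis if this component is nonzero. With $r$ basis vectors, an update costs $O(mr)$ operations.

Measured or rounded data are almost never exactly rank-deficient. All the variants in [1] therefore use a **threshold test**: an observation is accepted into the basis if its distance to the current span exceeds a parameter $eps$. (The test in [1] also has a relative clause, which is inactive for observations of norm at most 1.) We ask how well the test can perform, and whether a more elaborate rule could perform better.

A **method with budget $k\ge1$** produces subspaces $W_0,W_1,\ldots$ of $\mathbb R^m$ such that:

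- $W_t$ depends only on $\Gamma_1,\ldots,\Gamma_t$, and possibly on an independent random seed;
- $\dim W_t\le k$ for every $t$;
- $W_t\ne W_{t-1}$ for at most $k$ values of $t$.

Its **error** is $\max_t\operatorname{dist}(\Gamma_t,W_t)$. Time and memory are unlimited, and the subspaces need not be nested. An update may thus append a vector, exchange vectors, or rebuild the basis from a singular value decomposition of all past data. Measurements play no role in the lower bounds, where they can be fixed in advance.

Threshold tests also occur in QR factorization without pivoting [3] and in kernel recursive least squares [4]. It is classical that they can misjudge the rank, since a nearly singular triangular matrix need not have a small diagonal entry [5]. Horn's theorem [6, 7] provides such matrices with prescribed singular values.

In the other direction, a volume inequality of DeVore, Petrova and Wojtaszczyk [8, Lemma 2.1] limits the number of accepted observations. This is the closest earlier result. A related volume argument is used in lifelong learning [9]. Lower bounds are known for online row sampling [10], online coresets [11] and consistent low-rank approximation [12], but they concern other error measures and leave constant factors undetermined.

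We prove two results that, to our knowledge, are new.

1. For observations of norm at most 1 within $\delta$ of rank $r$, we construct an example that meets the volume bound, with its exact constant, at the price of one unit of rank. If $m\ge2k+1$, it applies to every deterministic method with budget $k$ (Theorems 3 and 4).
2. For Gaussian observations with uniformly random principal axes and $m\ge2k+1$, we determine the polynomial part of the optimal error tail, for every nonsingular spectrum. The two bounds differ by logarithmic factors and constants depending on $m$ (Theorems 5 and 6).

In both settings the threshold test achieves the upper bound. Within the stated margins, rebuilding the basis is no more useful than appending one observation to it.

## 2. Derivation

Throughout, $N=k+1$. For a matrix with rows $\Gamma_1^\top,\Gamma_2^\top,\ldots$, define the **rejections** and the **volumes**
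$$\rho_t=\operatorname{dist}\big(\Gamma_t,\operatorname{span}(\Gamma_1,\ldots,\Gamma_{t-1})\big),\qquad D_t=\rho_1\cdots\rho_t .$$
Thus $D_t^2$ is the Gram determinant of the first $t$ rows. An $N\times m$ matrix of rank $N$ factors as $LF$, where $L$ is lower triangular with diagonal $\rho_1,\ldots,\rho_N$ and $F$ has orthonormal rows.

### 2.1. Reduction to the threshold test

We first show that a matrix which defeats the threshold test defeats every method, once it is suitably rotated.

**Theorem 1.** *Let $m\ge2k+1$, and let $L$ be an $N\times N$ lower triangular matrix whose diagonal entries are at least $\varepsilon>0$. Present the rows of $LF$ to a method with budget $k$, where $F\in\mathbb R^{N\times m}$ has orthonormal rows.*

1. *If the method is deterministic, some $F$ makes its error at least $\varepsilon$.*
2. *Let $F$ be uniformly random and $0<\eta<1$. Any method, randomized or not, has error at least $\varepsilon\sqrt{1-\eta}$ with probability at least $\pi_\eta^N$. Here $\pi_\eta>0$ depends only on $m,k,\eta$, and $\pi_\eta\ge1-k/(\eta(m-k))$.*

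*Proof.* Let $f_t^\top$ be the rows of $F$, and let $U_t=\operatorname{span}(f_1,\ldots,f_t)$. Since $\Gamma_t\in L_{tt}f_t+U_{t-1}$,
$$\operatorname{dist}(\Gamma_t,W_{t-1})\ge\varepsilon\,\operatorname{dist}(f_t,\,W_{t-1}+U_{t-1}).\tag{1}$$
There are $k+1$ observations and at most $k$ updates, so $W_t=W_{t-1}$ for some $t\le N$. It therefore suffices to bound the right side of (1) from below for all $t\le N$.

The space $W_{t-1}+U_{t-1}$ is determined before $f_t$ is chosen, and its dimension is at most $2k<m$. Choosing $f_t$ orthogonal to it proves part 1.

For part 2, condition on the seed and on $f_1,\ldots,f_{t-1}$. Then $f_t$ is uniform on the unit sphere of $U_{t-1}^\perp$. This space has dimension at least $m-k$, and it meets $W_{t-1}+U_{t-1}$ in a subspace of dimension at most $k$. The squared norm of the projection of $f_t$ on that subspace is stochastically dominated by a variable $Z$ with law $\mathrm{Beta}(k/2,(m-2k)/2)$.

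Put $\pi_\eta=\Pr(Z\le\eta)>0$. At each step, the right side of (1) is at least $\varepsilon\sqrt{1-\eta}$ with conditional probability at least $\pi_\eta$. Since $\mathbb EZ=k/(m-k)$, Markov's inequality gives the last assertion. ∎

### 2.2. Worst-case observations

Fix $r\ge1$ and $0<\delta<1$. A sequence of observations is **admissible** if its members have norm at most 1 and lie within $\delta$ of a common subspace of dimension at most $r$. The method may know $r$ and $\delta$.

Define
$$\Phi(\theta)=\Big(\frac{1-\delta^2}{\theta}\Big)^{\theta/2}\Big(\frac{\delta^2}{1-\theta}\Big)^{(1-\theta)/2}\qquad(0<\theta\le1-\delta^2),\tag{2}$$
with $\Phi(0)=\delta$ and $\Phi(\theta)=1$ for $\theta>1-\delta^2$. The derivative of $\log\Phi^2$ is $\log\frac{(1-\delta^2)(1-\theta)}{\delta^2\theta}$. Hence $\Phi$ increases continuously and strictly from $\delta$ to 1 on $[0,1-\delta^2]$.

The next statement is the volume inequality of [8], specialized to admissible sequences. We include its short proof.

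**Theorem 2.** *Let $k\ge r$. On an admissible sequence of any length, the threshold test with $eps\ge\Phi(r/N)$ accepts at most $k$ observations.*

*Proof.* Put $\theta=r/N$. If $\theta\ge1-\delta^2$, then $eps\ge1$ and nothing is accepted. Otherwise, suppose that $N$ observations are accepted. Their Gram matrix has determinant greater than $eps^{2N}$ and trace at most $N$.

By the Eckart–Young theorem, its $N-r$ smallest eigenvalues have sum $Nx$ with $x\le\delta^2$. Apply the inequality of arithmetic and geometric means to these eigenvalues and to the other $r$ separately:
$$eps^2<\Big(\frac{1-x}{\theta}\Big)^\theta\Big(\frac{x}{1-\theta}\Big)^{1-\theta}.$$
The right side increases with $x$ on $[0,1-\theta]$, and $\delta^2<1-\theta$. It is therefore at most $\Phi(\theta)^2$, a contradiction. ∎

To approach equality in this proof, the rows should have equal norms, equal distances to the subspace and equal rejections, while their Gram matrix has only two distinct eigenvalues. We obtain the first three properties by adding an auxiliary first row and keeping at most two eigenvalues in transit between the two levels. These two eigenvalues are moved so that both the trace and the log-determinant grow linearly.

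Building vectors from prescribed interlacing spectra is the "eigensteps" technique of frame theory [13]. The new ingredient is the choice of the spectra.

**Theorem 3.** *Let $r\ge2$, $0<\theta<1-\delta^2$ and $N\theta\le r-1$. There is an $N\times N$ lower triangular matrix whose rows are admissible unit vectors and whose diagonal entries are all at least $\Phi(\theta)$.*

*Proof.* Put
$$\alpha=\frac{1-\delta^2}{\theta},\qquad\beta=\frac{\delta^2}{1-\theta},$$
so that $\alpha>1>\beta$ and $\Phi(\theta)^2=\alpha^\theta\beta^{1-\theta}$.

First, we choose the spectra. The function
$$\psi(\lambda)=\log\big(\beta+(\alpha-\beta)\lambda\big)-\lambda\log\alpha-(1-\lambda)\log\beta$$
is strictly concave on $[0,1]$ and vanishes at both ends. Let $\lambda_*\in(0,1)$ be its maximizer. For each $v\in[0,\lambda_*]$, there is a unique $u\in[\lambda_*,1]$ with
$$\psi(u)+\psi(v)=\psi(\lambda_*).$$
As $v$ increases from 0 to $\lambda_*$, the number $u$ increases continuously from $\lambda_*$ to 1. Thus $x=u+v-\lambda_*$ increases continuously and strictly from 0 to 1, and we can write $u=u(x)$ and $v=v(x)$. Define the nondecreasing function
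$$\varphi(x)=\begin{cases}0&x\le0,\\ v(x)&0\le x\le1,\\ u(x-1)&1\le x\le2,\\ 1&x\ge2,\end{cases}$$
and put $\lambda_i(x)=\varphi(x+2-i)$ for $1\le i\le r$.

Any $x\in[0,r-1]$ can be written as $j+z$, with $j\in\{0,\ldots,r-2\}$ and $z\in[0,1]$. The list $\lambda_1(x),\ldots,\lambda_r(x)$ then consists of $j$ ones, followed by $u(z)$, $v(z)$ and zeros. Consequently,
$$\sum_i\lambda_i(x)=\lambda_*+x,\qquad\sum_i\psi(\lambda_i(x))=\psi(\lambda_*).\tag{3}$$
Since $\varphi$ is nondecreasing and $\theta<1$, the lists at $x$ and $x+\theta$ interlace:
$$\lambda_1(x+\theta)\ge\lambda_1(x)\ge\lambda_2(x+\theta)\ge\cdots\ge\lambda_r(x+\theta)\ge\lambda_r(x).\tag{4}$$

Second, we realize these spectra. We use the converse of the interlacing theorem [14, Section 4.3]: if a real symmetric matrix $M$ has eigenvalues $\mu_i$, and $\mu_1'\ge\mu_1\ge\mu_2'\ge\cdots\ge\mu_r'\ge\mu_r$, then $M+aa^\top$ has eigenvalues $\mu_i'$ for some real vector $a$.

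Start with $a_0=\sqrt{\lambda_*}\,e_1\in\mathbb R^r$. By (4), we can choose $a_1,\ldots,a_N\in\mathbb R^r$ successively so that
$$M_t=\sum_{s=0}^ta_sa_s^\top\quad\text{has eigenvalues}\quad\lambda_1(t\theta),\ldots,\lambda_r(t\theta)\qquad(0\le t\le N).$$
Taking traces and using (3) gives $\|a_t\|^2=\theta$ for $t\ge1$.

Let $P$ be the Gram matrix of $a_0,\ldots,a_N$. Its nonzero eigenvalues are those of $M_N$, so they are at most 1. Hence $I-P$ is the Gram matrix of some vectors $b_0,\ldots,b_N\in\mathbb R^{N+1}$. Set
$$\Gamma_t=\big(\sqrt\alpha\,a_t,\ \sqrt\beta\,b_t\big),\qquad V=\mathbb R^r\times\{0\}.$$
For $t\ge1$,
$$\|\Gamma_t\|^2=\alpha\theta+\beta(1-\theta)=1,\qquad\operatorname{dist}(\Gamma_t,V)^2=\beta(1-\theta)=\delta^2 .$$

Finally, we compute the rejections. The vectors $\Gamma_0,\ldots,\Gamma_N$ have Gram matrix $\beta I+(\alpha-\beta)P$. By Sylvester's determinant identity and (3), its leading minor of order $t+1$ is
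$$\beta^{t+1-r}\prod_{i=1}^r\big(\beta+(\alpha-\beta)\lambda_i(t\theta)\big)=e^{\psi(\lambda_*)}\,\alpha^{\lambda_*+t\theta}\,\beta^{1-\lambda_*+t(1-\theta)} .$$
Consecutive minors have ratio $\Phi(\theta)^2$. For every $t\ge1$, the vector $\Gamma_t$ is therefore at distance exactly $\Phi(\theta)$ from the span of $\Gamma_0,\ldots,\Gamma_{t-1}$. Discarding $\Gamma_0$ can only increase these distances.

Replace $V$ by its orthogonal projection on the span of $\Gamma_1,\ldots,\Gamma_N$. This increases neither its dimension nor its distance to these vectors. Their coordinates in their Gram–Schmidt basis form the required matrix. ∎

Let $\varepsilon^*(k)$ be the infimum, over deterministic methods with budget $k$, of the supremum of the error over admissible sequences.

**Theorem 4.** *If $k\ge r$ and $m\ge2k+1$, then*
$$\Phi\Big(\frac{r-1}{k+1}\Big)\le\varepsilon^*(k)\le\Phi\Big(\frac r{k+1}\Big),\tag{5}$$
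*and*
$$\delta^{1-r/(k+1)}\le\varepsilon^*(k)\le\sqrt2\,\delta^{1-r/(k+1)}.\tag{6}$$

*Proof.* The threshold test has error at most $eps$, so Theorem 2 gives the upper bound in (5). For $r\ge2$, the lower bound follows from Theorems 1 and 3, on letting $\theta$ increase to $\min((r-1)/N,\,1-\delta^2)$. For $r=1$ it equals $\delta$, and it will follow from (6).

Since $\theta^{-\theta}(1-\theta)^{-(1-\theta)}\le2$, we have $\Phi(\theta)\le\sqrt2\,\delta^{1-\theta}$ for $\theta\le1-\delta^2$. The inequality persists for larger $\theta$, where its left side is constant and its right side increases. This gives the upper bound in (6).

For the lower bound, we use the real, equal-diagonal case of Horn's theorem [6, 7]: any $N$ positive numbers are the singular values of a real lower triangular matrix whose diagonal entries all equal their geometric mean. Take $r$ singular values equal to 1 and $N-r$ equal to $\delta$. The rows have norm at most 1 and lie within $\delta$ of the span of the first $r$ right singular vectors. The diagonal entries equal $\delta^{1-r/N}$, and Theorem 1 applies. ∎

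**Corollary 4.1.** *Let $\delta<\varepsilon<1$, let $\Phi(\theta)=\varepsilon$, and let $m\ge2\lceil r/\theta\rceil$. The least budget $k^*$ with which a deterministic method guarantees error at most $\varepsilon$ on admissible sequences satisfies*
$$\max\Big(\frac{r-1}{\theta},\ \frac{r\log(1/\delta)}{\log(\varepsilon/\delta)}\Big)-1\ \le\ k^*\ <\ \frac r\theta .$$
*The threshold test with $eps=\varepsilon$ achieves the upper bound without knowing $r$ or $\delta$.*

*Proof.* Theorem 2 applies with $k=\lceil r/\theta\rceil-1\ge r$. This proves the upper bound and shows that $m\ge2k^*+1$. A budget below $r$ gives error at least 1, by Theorem 1 with $L=I$. Hence $k^*\ge r$, and the lower bounds follow from (5) and (6). ∎

Randomization does not help when $m$ is large. By part 2 of Theorem 1, for fixed $k$ and $m\to\infty$, the lower bounds in (5) and (6) hold for randomized methods up to a factor $1-o(1)$, with probability $1-o(1)$.

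### 2.3. Gaussian observations

We now ask how often difficult sequences occur by chance. Let $\sigma_1\ge\cdots\ge\sigma_m>0$ and $\Delta=\operatorname{diag}(\sigma_1,\ldots,\sigma_m)$. Consider
$$\Gamma_i=O\Delta g_i\qquad(1\le i\le n),\tag{7}$$
where $n\ge N$, the $g_i$ are independent standard Gaussian vectors, and $O$ is an independent, uniformly random orthogonal matrix. The method may know $\Delta$, but not $O$. The rank-deficient test matrices of [1] are products of Gaussian matrices. With isotropic Gaussian noise added, they follow this model conditionally on the spectrum of their covariance.

Define
$$\bar\sigma=(\sigma_1\cdots\sigma_N)^{1/N},\qquad p(\varepsilon)=\prod_{t=1}^{k}\min\Big(1,\ \frac{\sigma_{t+1}\cdots\sigma_N}{\varepsilon^{N-t}}\Big).\tag{8}$$
Below, $c$ and $C$ denote positive constants that depend only on $m$. In particular, they do not depend on $n$, $\varepsilon$ or the spectrum.

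For an $N\times m$ matrix $G$ with rows $g_i^\top$, let $G_t$ be its leading $t\times t$ block. The Cauchy–Binet formula and Hadamard's inequality show that the volumes of $G\Delta$ satisfy
$$\sigma_1\cdots\sigma_t\,|\det G_t|\ \le\ D_t\ \le\ \sigma_1\cdots\sigma_t\,\|g_1\|\cdots\|g_t\|.\tag{9}$$

The rejections of a square matrix are its diagonal Iwasawa coordinates. The next two proofs adapt the rank-one reductions used for Kostant's convexity theorem and the Gindikin–Karpelevich formula [15, Chapter IV]. They require no result from that theory.

**Theorem 5.** *In model (7), let $m\ge2k+1$ and $0<\varepsilon\le\bar\sigma$. Every method with budget $k$, randomized or not, has error greater than $\varepsilon$ with probability at least $c\,p(\varepsilon)$.*

*Proof.* Let $G$ have rows $g_1^\top,\ldots,g_N^\top$. Rejections and volumes refer to $G\Delta$, and they equal those of the first $N$ observations. For $x\in\mathbb R^N$ and $h\ge1$, put $s_t(x)=x_1+\cdots+x_t$ and
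$$\mathcal B(x,h)=\big\{G:\ \|G\|_2\le2,\ \ |\log D_t-s_t(x)|\le h\ \text{ for }1\le t\le N\big\},$$
$$Q(x,h)=\Pr\big(\mathcal B(x,h)\big)\,\exp\Big(-\sum_{t=1}^ks_t(x)\Big).$$
On $\mathcal B(x,h)$, we have $|\log\rho_t-x_t|\le2h$ for every $t$.

A *move* replaces two adjacent entries $x_t,x_{t+1}$ by two numbers that lie between them and have the same sum. Exchanging the two entries is a special case. First, we show that if $x'$ is obtained from $x$ by a move, then
$$Q(x',4h)\ge\frac{e^{-4h}}{\pi}\,Q(x,h).\tag{10}$$

Rotate rows $t$ and $t+1$ of $G$ through a uniformly random angle $\omega$. This preserves the law of $G$, its norm, and every volume except $D_t$. We may therefore fix $G$ and compare the proportions of angles that lead to the two events. We may also assume that some angle leads to $\mathcal B(x,h)$.

Project rows $t$ and $t+1$ of $G\Delta$ on the orthogonal complement of the earlier rows. Let $\mu_1\ge\mu_2$ be the singular values of the resulting two-row matrix. After a shift of $\omega$,
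$$\rho_t^2=\mu_1^2\cos^2\omega+\mu_2^2\sin^2\omega,\qquad\rho_t\rho_{t+1}=\mu_1\mu_2 .$$
Both rejections thus lie in $[\mu_2,\mu_1]$. Membership in $\mathcal B(x,h)$ requires $\mu_1|\cos\omega|\le e^{x_t+2h}$, so the proportion of such angles is at most $e^{x_t+2h}/\mu_1$.

The number $x_t'$ is a convex combination of $x_t$ and $x_{t+1}$. Take the same combination of $\log\rho_t$ and $\log\rho_{t+1}$ at an angle leading to $\mathcal B(x,h)$, and call it $\log z$. Then $z\in[\mu_2,\mu_1]$ and $|\log z-x_t'|\le2h$.

The density of $|\cos\omega|$ is at least $2/\pi$ on $[0,1]$. Hence the angles with $z/2\le\mu_1|\cos\omega|\le z$ have proportion at least
$$\frac{z}{\pi\mu_1}\ge\frac{e^{x_t'-2h}}{\pi\mu_1}.$$
For these angles, $z/2\le\rho_t\le\sqrt2\,z$, and so
$$|\log D_t-s_t(x')|\le3h+\log2\le4h.$$
They therefore lead to $\mathcal B(x',4h)$. The ratio of the two proportions is at least $e^{x_t'-x_t-4h}/\pi$. The move changes only the partial sum $s_t$, by $x_t'-x_t$, so (10) follows.

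Second, we move from typical rejections to the desired ones. Let $x^0=(\log\sigma_1,\ldots,\log\sigma_N)$. By (9), $\mathcal B(x^0,N)$ contains every $G$ with $\|G-(I\ \ 0)\|_2\le1/2$. Its probability is therefore at least $c$. Define $x^1$ by
$$s_t(x^1)=\min\big(s_t(x^0),\ s_N(x^0)-(N-t)\log\varepsilon\big)\qquad(0\le t\le N).$$
The right side vanishes at $t=0$ because $\varepsilon\le\bar\sigma$. It is concave in $t$, it equals $s_N(x^0)$ at $t=N$, and its last increment is at least $\log\varepsilon$. Thus $x^1$ is nonincreasing, all its entries are at least $\log\varepsilon$, and it is majorized by $x^0$.

By the Hardy–Littlewood–Pólya lemma [16, Lemma 2.B.1], a vector majorized by $x^0$ and ordered in the same way is obtained from $x^0$ in at most $N-1$ steps. Each step replaces two entries by two numbers between them with the same sum. Using adjacent exchanges, each step takes at most $2N$ moves.

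We can therefore apply (10) at most $2N^2$ times. For some $h\le C$, this gives
$$\Pr\big(\mathcal B(x^1,h)\big)\ge c\,\exp\sum_{t=1}^k\big(s_t(x^1)-s_t(x^0)\big)=c\,p(\varepsilon).$$

Finally, dilate this set by $\kappa=3e^{2h}$. On the dilated set, all rejections are at least $3\varepsilon$. Since $\|G\|_F^2\le4N$ on $\mathcal B(x^1,h)$, the dilation multiplies its Gaussian measure by at least $e^{-2N\kappa^2}$.

The first $N$ observations are the rows of $LF$, where $L$ depends only on $G$. Because of $O$, the factor $F$ is uniformly random and independent of $L$. We have shown that all diagonal entries of $L$ are at least $3\varepsilon$ with probability at least $c\,p(\varepsilon)$. Condition on such an $L$, and apply part 2 of Theorem 1 with $\eta=3/4$. ∎

The threshold test nearly attains this bound, even on long sequences.

**Theorem 6.** *In model (7), let $m>k$, $\varepsilon>0$ and $p=p(\varepsilon)$. The probability that the threshold test with $eps=\varepsilon$ accepts more than $k$ of the $n$ observations is at most*
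$$\min\Big(C\,p\,\log^C\frac{2n}{p},\ \ 2mn\,e^{-\varepsilon^2/(2m\bar\sigma^2)}\Big).$$

*Proof.* The test is unaffected by $O$, so take $O=I$. Extend the sequence indefinitely. Almost surely, $N$ observations are eventually accepted. Let $H$ be the $N\times m$ matrix whose rows are the corresponding $g_i^\top$.

For $R>0$, let $\mathcal A_R$ be the set of $N\times m$ matrices $H'$ whose rows have norm at most $R$ and for which all rejections of $H'\Delta$ exceed $\varepsilon$. The probability in question is at most
$$\Pr\Big(\max_{i\le n}\|g_i\|>R\Big)+\Pr(H\in\mathcal A_R)\ \le\ 2mn\,e^{-R^2/(2m)}+\Pr(H\in\mathcal A_R).\tag{11}$$
By (9), $\mathcal A_R$ is empty for $R=\varepsilon/\bar\sigma$. This proves the second bound. For the first bound, put $\ell=\log(2n/p)>1$ and $R=\sqrt{2m\ell}$. The first term on the right of (11) then equals $mp$.

First, we bound the density of $H$. Given its earlier rows, the next row is a standard Gaussian vector $g$ conditioned on $\|Tg\|>\varepsilon$. Here $T\neq0$ is $\Delta$ followed by the projection on the orthogonal complement of the current basis. Put $\tau=\varepsilon/\|T\|_2$. The conditioning event implies $\|g\|>\tau$. For a standard normal variable $\xi$, its probability is at least
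$$\Pr(|\xi|>\tau)\ge\sqrt{2/\pi}\;\frac{e^{-\tau^2/2}}{1+\tau}.$$
On its support, the conditional density is thus at most $1+\tau\le1+\|g\|$. It follows that
$$\Pr(H\in\mathcal A_R)\le(1+R)^N\operatorname{vol}(\mathcal A_R).\tag{12}$$

Second, suppose that $RG\in\mathcal A_R$. The rows of $G$ have norm at most 1, so $|\det G_t|\le1$. The rejections of $G\Delta$ exceed $\varepsilon/R$, so (9) gives
$$\sigma_1\cdots\sigma_t|\det G_t|\le D_t\le D_N(R/\varepsilon)^{N-t}\le\sigma_1\cdots\sigma_N(R/\varepsilon)^{N-t}.$$
With $d=k(k+1)/2$, we obtain $\prod_{t\le k}|\det G_t|\le R^dp$. The standard Gaussian density is at least $c$ on matrices whose rows have norm at most 1. Hence, for a standard Gaussian matrix $G$,
$$\operatorname{vol}(\mathcal A_R)\le C\,R^{mN}\,\Pr\Big(\prod_{t\le k}|\det G_t|\le R^dp\Big).\tag{13}$$

Finally, we estimate this probability. For $i\le t\le k$, let $\chi_{it}$ be the $i$-th rejection of $G_t$, so that $|\det G_t|=\prod_{i\le t}\chi_{it}$.

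Condition on the first $i-1$ rows of $G$. Let $E_t$ be the space of vectors that are supported on the first $t$ coordinates and orthogonal to these rows. Almost surely, the spaces $E_{i-1}\subset E_i\subset\cdots\subset E_k$ have dimensions $0,1,\ldots,k-i+1$. Moreover, $\chi_{it}$ is the norm of the projection of $g_i$ on $E_t$.

Let $\xi_{it}$ be the coordinate of $g_i$ along a unit vector of $E_t\cap E_{t-1}^\perp$, chosen as a function of the earlier rows. Then $\chi_{it}\ge|\xi_{it}|$. Given the earlier rows, $\xi_{ii},\ldots,\xi_{ik}$ are independent standard normal variables. All $d$ variables $\xi_{it}$ are therefore independent.

For $0<s<1$, we have $\mathbb E|\xi|^{-s}\le2/(1-s)$. Markov's inequality with $s=1-1/\ell$ yields
$$\Pr\Big(\prod_{t\le k}|\det G_t|\le R^dp\Big)\le(R^dp)^s(2\ell)^d\le e\,p\,(2R\ell)^d .$$
Substituting in (13), (12) and (11) completes the proof. ∎

The test, stopped after $k$ acceptances, is a method with budget $k$. Its error exceeds $eps$ exactly when a further acceptance is called for. Theorems 5 and 6 therefore bound both its failure probability and the best possible one.

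**Corollary 6.1.** *In model (7), let $1\le r\le k$ and $m\ge2k+1$. Suppose that $\sigma_1=\cdots=\sigma_r=1$ and that the other $\sigma_i$ equal $\delta<1$. Put $q=k+1-r$, and let $\delta\le\varepsilon\le\delta^{q/(k+1)}$. The infimum of $\Pr(\text{error}>\varepsilon)$ over methods with budget $k$ lies between $cp$ and $Cp\log^C(2n/p)$, where*
$$p=\prod_{j=1}^k\min\Big(1,\frac{\delta^{\min(j,q)}}{\varepsilon^j}\Big).\tag{14}$$
*If $\varepsilon\le\delta^{q/(q+1)}$, then $p=(\delta/\varepsilon)^{q(q+1)/2}$.*

*Proof.* Here $\bar\sigma=\delta^{q/(k+1)}$, and (14) is (8) with $j=N-t$. The factors with $j\le q$ equal $(\delta/\varepsilon)^j$. If $\varepsilon^{q+1}\le\delta^q$, the remaining factors equal 1. ∎

With $0,1,2,3,\ldots$ updates beyond the rank, the optimal tail exponents in this last range are thus $1,3,6,10,\ldots$

## 3. Implementation

The upper bounds require no change to rank-Greville other than the choice of $eps$. For a prescribed accuracy, one takes $eps=\varepsilon$. For a prescribed basis size $k$ on admissible data, one takes $eps=\Phi(r/(k+1))$.

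The example of Theorem 3 is explicit, and Algorithm 1 summarizes its construction.

> **Algorithm 1.** Extremal observations for $r\ge2$, $0<\theta<1-\delta^2$ and $N\theta\le r-1$.
>
> 1. Compute $\alpha$, $\beta$ and $\lambda_*=1/\log(\alpha/\beta)-\beta/(\alpha-\beta)$.
> 2. Set $M\leftarrow\lambda_*e_1e_1^\top\in\mathbb R^{r\times r}$.
> 3. For $t=1,\ldots,N$:
>    - compute the eigenvalues $\lambda_i(t\theta)$ defined in the proof of Theorem 3;
>    - choose $a_t$ so that $M+a_ta_t^\top$ has these eigenvalues;
>    - set $M\leftarrow M+a_ta_t^\top$.
> 4. Return the rows of the lower Cholesky factor of $\beta I+(\alpha-\beta)(a_s^\top a_t)_{1\le s,t\le N}$.

Each list of eigenvalues requires the solution of one scalar equation. The vector $a_t$ is obtained from the identity
$$\frac{\det(zI-M-aa^\top)}{\det(zI-M)}=1-a^\top(zI-M)^{-1}a .$$
Its left side is prescribed. Its residue at an eigenvalue of $M$ is minus the squared norm of the component of $a$ in the corresponding eigenspace.

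These rows need no rotation to defeat the threshold test itself. For $eps<\Phi(\theta)$, all $N$ of them are accepted, already with $m=N$.

## 4. Numerical Consequences

This section evaluates the formulae above. It reports no experiments, and the algorithms are still assumed to run in exact arithmetic.

### 4.1. Computational efficiency

With $k$ basis vectors, an update of rank-Greville takes order $mk$ operations. By Corollary 4.1, its worst-case basis size is about $r/\theta$ when $r$ is large and $m\ge2\lceil r/\theta\rceil$. Table 1 gives this factor for perturbations of the size of the double-precision unit roundoff. The perturbations are worst-case ones of that norm, and need not result from rounding to nearest.

**Table 1.** Worst-case number of basis vectors per unit of rank, for $\delta=2^{-53}$ and large $r$.

| Accuracy $\varepsilon$ | $2^{-10}$ | $2^{-26}$ | $2^{-40}$ | $2^{-52}$ |
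|---|---|---|---|---|
| $1/\theta$ | 1.24 | 2.00 | 4.2 | 56.6 |

If no spare update is allowed, (6) gives a worst-case error of at least $\delta^{1/(r+1)}$. For $r=100$, $m\ge201$ and the same $\delta$, this exceeds $0.69$.

### 4.2. Numerical stability

When rank-Greville declares an observation dependent, it proceeds exactly as if it had received the projection of that observation on the current basis. It therefore returns $\hat A_n^+Y_n$, where each row of $\hat A_n$ is within $eps$ of the corresponding row of $A_n$. Let $\nu$ be the $(r+1)$-th singular value of $A_n$. If more than $r$ observations are accepted, then $\hat A_n$ has rank greater than $r$, and Weyl's inequality gives
$$\|\hat A_n^+\|_2\ge\frac1{\nu+\sqrt n\,eps}.$$
A single extra basis vector thus makes the solution very sensitive to the measurements whenever $\nu$ and $\sqrt n\,eps$ are small.

Corollary 6.1 with $k=r$ gives the probability of this event on Gaussian data. Fix $r\ge3$, $m\ge2r+1$ and $n>r$, and let $\delta\to0$. Up to constants and logarithmic factors, the probability is as in Table 2.

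**Table 2.** Probability that the threshold test overestimates the rank.

| Threshold | Probability |
|---|---|
| $\delta\le eps\le\delta^{1/2}$ | $\delta/eps$ |
| $\delta^{1/2}\le eps\le\delta^{1/3}$ | $\delta^2/eps^3$ |
| $\delta^{1/3}\le eps\le\delta^{1/4}$ | $\delta^3/eps^6$ |

If $eps$ is a fixed multiple of $\delta$, the probability stays bounded away from zero however accurate the data become. Reducing it to order $\delta$ requires a threshold of order at least $\delta^{1/3}$. By Theorem 5, no other method with budget $r$ improves these exponents. We have not optimized the constants, and the proofs do not give useful numerical values for them.

## 5. Conclusion

We have quantified how far the rank decision of Greville-type solvers can be improved on nearly rank-deficient data, when the number of variables exceeds twice the budget. In the worst case, the number of basis updates that a deterministic method needs lies between $(r-1)/\theta-1$ and $r/\theta$. For Gaussian data with random principal axes and $\varepsilon\le\bar\sigma$, the optimal failure probability is the product (8), up to logarithmic factors and constants depending on $m$. The threshold test achieves both upper bounds, while the lower bounds also cover methods that rebuild their basis.

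The remaining gaps are one unit of rank in (5), and the logarithmic and dimension-dependent factors between Theorems 5 and 6. Larger gains require more frequent changes of subspace, as in tracking methods that may rotate it at every observation [17]. Such methods are not restricted by these results.
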